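# How Much Gradient Survives a Gaussian Initialization? Worst-Case Bounds for Typical Draws

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Liu, Hsieh and Tao proved that a variational quantum circuit with $L$ parameters and a bounded observable keeps, in mean square, a partial derivative of size $g$ at the origin if it is initialized with Gaussian variance $\gamma^2=O(g^2/L)$. We study the gradient at a typical draw beyond this range. For unshared parameters with equal variances, we prove that its worst-case size is $g\,w^{(1+o(1))\mu}$ whenever $\mu\to\infty$ and $w\to0$. Here $\mu$ is an explicit function of $L\gamma^2$ and $g$, and $w=\max\{\Delta,L^{-1/2},\mu/L\}$, where $\Delta$ is the spread of an optional random scale common to all parameters. The lower bound holds with high probability for every circuit, and a product circuit with a global observable matches it. For inverse-polynomial $g$, a fixed variance $L^{-1-\kappa}$ preserves an inverse-polynomial gradient for every $\kappa>0$, while $\Theta(1/L)$ can fail. With the random scale, the guarantee extends to variance $O(\log L/L)$ and no further.

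## 1 Introduction

Variational quantum algorithms (VQAs) train a parameterized circuit with a classical optimizer [2]. Their main obstacle at scale is the barren plateau [3], where the gradient at a random starting point is too small to be measured. A standard remedy is to draw the initial parameters from a narrow distribution.

Zhang et al. [1, Theorem 4.2] justified this remedy for arbitrary circuits and observables. Suppose that the $L$ parameters are unshared, the observable has norm one, and a partial derivative equals $2g$ at the origin. They show that Gaussian variance $\gamma^2\le \epsilon g^2/(4L)$ retains a $1-\epsilon$ fraction of its square in expectation.

This leaves three questions. The factor $g^2$ can be much smaller than $1/L$, and it is unclear whether it is needed. The optimizer sees a single draw, which a second moment need not describe. Finally, the bound is empty when the gradient vanishes at the origin, a limitation raised in the conclusions of [1].

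Our contributions are as follows.

- We bound the gradient from below with high probability, at every variance, for the circuit class of [1, Theorem 4.2] (Theorem 4.1).
- For unshared parameters with equal variances, we construct circuits that match this bound, including the leading constant of its exponent, when $\mu\to\infty$ and $w\to0$ (Theorem 4.2).
- For such parameters and inverse-polynomial $g$, we show that the factor $g^2$ can be replaced by $L^{-\kappa}$ for any $\kappa>0$ at a polynomial cost, and cannot be replaced by $L^{-o(1)}$ (Corollary 5.1).
- In the same setting, multiplying all parameters by one random number in $[1/2,1]$ raises the admissible variance to the optimal order $\log L/L$. Any inverse-polynomial derivative of bounded order at the origin can then take the place of the gradient (Corollary 5.2).

### 1.1 Related work

For particular layered circuits with local observables, the variance can scale with the inverse depth [1, Theorem 4.1], [4]. We consider arbitrary circuits, so $L$ always counts parameters.

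Puig et al. [5] bound the loss variance on boxes of radius $\Theta(L^{-1/2})$ for fidelity-type losses. The closest general result is due to Mhiri et al. [6]. They obtain inverse-polynomial loss variance on boxes of radius $1/(\sqrt L\,\mathrm{poly}(N))$ around points of inverse-polynomial curvature, where $N$ is the number of qubits. Lerch et al. [7] extend this approach to nonlinear losses. Kulshrestha et al. [8] give a first-moment diagnostic that is satisfied at variance $\Theta(1/L)$, and they note that it does not guarantee large gradients. These guarantees concern first or second moments. We know of no earlier matching bounds for the gradient at a typical draw.

Several ideas in our proofs come from elsewhere. Polynomials with bounded coefficients and zeros of high multiplicity were studied in [9] and give hard instances for population recovery [10]. Dimension-free estimates for small values of polynomials and analytic functions appear in [11, 12]. Rotating between two Gaussian vectors is a device of Maurey and Pisier [13], and the use of a maximal term of a series comes from Wiman–Valiron theory. The function $I_t$ below is the exponent in Kapteyn's bound on the Bessel function $J_m(2t)$ [14].

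## 2 Notations and basics

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $[z^m]$ for the coefficient of $z^m$ in a Laurent series. Logarithms are natural. The Pauli matrices are $X,Y,Z$, and $R_Y(\theta)=e^{-i\theta Y}$.

For $t>0$ and $x\ge2t$, define
$$I_t(x)=\max_{b\ge0}\,(xb-2t\sinh b)=x\operatorname{arccosh}\frac{x}{2t}-\sqrt{x^2-4t^2}.$$
This function increases from $0$ to $\infty$, has derivative $\operatorname{arccosh}(x/2t)$, and satisfies
$$x\log\frac{x}{et}\le I_t(x)\le x\log\frac{x}{2t}.\tag{1}$$
For $g\in(0,1]$, let $\mu=\mu(t,g)\ge 2t$ be the solution of
$$I_t(\mu)=\log(1/g).\tag{2}$$
If $\log(1/g)=o(t)$, then $\mu\sim2t$. If $t=\Theta(1)$ and $g\to0$, then $\mu\sim\log(1/g)/\log\log(1/g)$.

## 3 Framework

As in [1], the loss is
$$f(\theta)=\operatorname{Tr}\big[O\,V(\theta)\rho_{\rm in}V(\theta)^\dagger\big],\qquad V(\theta)=\prod_{j=L}^{1}\prod_{k=1}^{h_j}U_{jk}\,e^{-i\theta_jG_{jk}/a_j}.\tag{3}$$
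The $U_{jk}$ are fixed unitaries, the $G_{jk}$ are Hermitian unitaries, and the $a_j$ are nonzero reals. The input state and the number of qubits are arbitrary. We normalize $\|O\|\le1$. The circuit is *unshared* if $h_j=a_j=1$ for all $j$. Fixed gates can absorb parameter shifts, so the origin may stand for any warm start.

Given $\gamma_j>0$ and $\Delta\in[0,1/2]$, we initialize
$$\theta=s\,\eta,\qquad \eta_j\sim\mathcal N(0,\gamma_j^2),\qquad s\sim\mathrm{Unif}[1-\Delta,1],\tag{4}$$
with all variables independent. The initialization of [1] is the case $\Delta=0$. Set
$$t=\sum_jh_j(2h_j-1)\frac{\gamma_j^2}{a_j^2},\qquad M=\sum_jh_j.$$
For a multi-index $\alpha$, the normalized derivative and its size at the origin are
$$q=\frac{\partial^\alpha f}{\prod_j(2h_j/|a_j|)^{\alpha_j}},\qquad g=|q(0)|.$$
By the parameter-shift rule, $q$ is an average of functions $\pm f'$, where each $f'$ has the form (3) with modified fixed gates. In particular, $g\le1$. For $g>0$, define
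$$\mu=\mu(t,g),\qquad w=\max\big\{\Delta,\ L^{-1/2},\ \min(1,\mu/M)\big\}.\tag{5}$$
For an unshared circuit with common variance $\gamma^2$ and a first derivative, we have $t=L\gamma^2$, $M=L$ and $g=|\partial_\ell f(0)|/2$.

## 4 Theoretical results about typical gradients

### 4.1 A guarantee for every circuit

The first theorem allows any variances and shared parameters. It is proved in Appendix B.

**Theorem 4.1.** *For every $\epsilon\in(0,1)$ there is a constant $C$, depending only on $\epsilon$, with the following property. For every loss (3), initialization (4) and multi-index $\alpha$ with $\partial^\alpha f(0)\neq0$, with probability at least $1-\epsilon$,*
$$|\partial^\alpha f(\theta)|\ \ge\ (w/C)^{(1+\epsilon)\mu+C}\,|\partial^\alpha f(0)|.$$

Informally, $\mu$ is the highest order to which a derivative of size $g$ at the origin can vanish on the shell where the samples land. The number $w$ is the relative distance that a sample keeps from such a zero. Its three terms come from the random scale, the fluctuation of $\|\eta\|$, and the limited degree of the loss in each parameter.

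### 4.2 A matching circuit with a global observable

The second theorem shows that neither $w$ nor the coefficient of $\mu$ can be improved at leading order in the exponent. It is proved in Appendix C.

**Theorem 4.2.** *Let $\gamma>0$, $g\in(0,1]$ and $\Delta$ depend on $L$. Put $t=L\gamma^2$ and $M=L$, and suppose that $\mu\to\infty$ and $w\to0$. Take*
$$V(\theta)=\bigotimes_{j=1}^LR_Y(\theta_j),\qquad\rho_{\rm in}=|0\rangle\langle0|^{\otimes L}.$$
*For large $L$ there is an observable with $\|O\|\le1$, diagonal in a product basis, such that $\partial_Lf(0)=2g$ and, with probability $1-o(1)$,*
$$\|\nabla f(\theta')\|\le g\,w^{(1-o(1))\mu}\qquad\text{for all }\theta'\text{ with }\|\theta'-\theta\|\le w\sqrt t.$$
*If also $\Delta=0$ and $\mu\le\sqrt L$, then $\mathbb E\|\nabla f(\theta)\|^2=L^{-\omega(1)}$.*

The construction uses the fact that the sorted values of $\theta_j^2$ are nearly deterministic. We choose the observable so that the loss is flat around every rearrangement of this typical profile. The observable therefore depends on the initialization distribution, but not on the draw.

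## 5 Consequences for common variance scalings

In this section circuits are unshared, all variances equal $\gamma^2$, and $A>0$ is fixed. A *polynomial guarantee* means that $|\partial_\ell f(0)|\ge2L^{-A}$ implies $\|\nabla f(\theta)\|\ge L^{-O(1)}$ with probability at least $0.99$, uniformly over circuits. Both corollaries are proved in Appendix D.

**Corollary 5.1 (fixed variance).** *Let $\Delta=0$.*

1. *The polynomial guarantee holds if $\gamma^2\le L^{-1-\kappa}$ for a fixed $\kappa>0$.*
2. *It fails if $\gamma^2\ge L^{-1-o(1)}$. Even $\mathbb E\|\nabla f\|^2$ can then be $L^{-\omega(1)}$.*
3. *For $g=L^{-A}$, the worst-case typical gradient norm is*
$$L^{-(A/2+o(1))\log L/\log\log L}\quad\text{if }\gamma^2=\Theta(1/L),$$
$$\exp\!\big[-(\min\{1,2\kappa\}+o(1))\,L^{1-\kappa}\log L\big]\quad\text{if }\gamma^2=L^{-\kappa},\ 0<\kappa<1.$$

Thus variance $O(1/L)$ alone does not suffice for general observables. This is consistent with [1, Theorem 4.2], whose hypothesis contains the factor $g^2$.

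**Corollary 5.2 (random scale).**

1. *For $\Delta=1/2$, the polynomial guarantee holds if and only if $\gamma^2=O(\log L/L)$.*
2. *For $\gamma^2=\Theta(1/L)$, it holds if and only if $\Delta\ge(\log L)^{-O(1)}$.*
3. *Let $\Delta=1/2$ and $L^{-O(1)}\le\gamma^2=O(\log L/L)$. If $|\partial^\alpha f(0)|\ge L^{-O(1)}$ for some $\alpha$ with $1\le|\alpha|=O(1)$, then $\|\nabla f(\theta)\|\ge L^{-O(1)}$ with probability at least $0.99$.*

Part 3 covers, for example, a stationary origin with inverse-polynomial curvature.

## 6 Conclusions

For unshared circuits with equal variances, the worst-case gradient at a typical Gaussian draw is $g\,w^{(1+o(1))\mu}$ when $\mu\to\infty$ and $w\to0$. A fixed variance concentrates the parameters on a thin set, on which the loss can be flat. One random scale avoids this set and makes variance $\Theta(\log L/L)$ admissible.

Our lower bound also covers shared parameters, but we do not claim that its constant is sharp there. The matching observables are global, and they do not limit the local-observable theorem of [1]. Our guarantees concern the initial gradient and do not imply convergence of training.

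## Appendix A. Technical lemmas

Below, $C$ denotes a constant that may change between lines and depends at most on $\epsilon$. Let $\eta'$ be an independent copy of $\eta$, and put $t_0=\sum_jh_j\gamma_j^2/a_j^2\le t$. We extend $q$ analytically to complex parameters.

**Lemma A.1.** *For all $z_1,z_2\in\mathbb C$,*
$$\mathbb E\,|q(z_1\eta+z_2\eta')|\le\exp\big[t(|z_1|^2+|z_2|^2)-t_0\operatorname{Re}(z_1^2+z_2^2)\big].$$

*Proof.* It suffices to treat a loss of the form (3). Its analytic extension is $\operatorname{Tr}[OV(\theta)\rho_{\rm in}V(\bar\theta)^\dagger]$. By Cauchy–Schwarz, its modulus is at most $(S(\theta)+S(\bar\theta))/2$, where $S(\theta)=\operatorname{Tr}[V(\theta)\rho_{\rm in}V(\theta)^\dagger]$. The claimed bound is invariant under conjugation, so we need only bound $\mathbb E S$.

Give each rotation its own angle $x_{jk}$ in $V$ and its own angle $x'_{jk}$ in $V^\dagger$. This defines an entire function $\tilde S(x,x')$ that equals $S(\theta)$ at $x_{jk}=\theta_j/a_j$ and $x'_{jk}=\bar\theta_j/a_j$. It is a linear combination of sine and cosine in each variable, and it is bounded by one on real arguments.

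Equip the space of such trigonometric functions with the supremum norm over real arguments. Each partial derivative acts as a shift by $\pi/2$, so it is an isometry with square $-1$. Let $D_j=\sum_k\partial_{x_{jk}}$ and $D'_j=\sum_k\partial_{x'_{jk}}$. Averaging each Fourier mode gives
$$\mathbb E\,S(z_1\eta+z_2\eta')=(e^{\mathcal A}\tilde S)(0),\qquad \mathcal A=\frac12\sum_{i=1}^2\sum_j\frac{\gamma_j^2}{a_j^2}(z_iD_j+\bar z_iD_j')^2.$$
Each square expands into $4h_j^2$ products. The $2h_j$ diagonal products sum to the scalar $-2h_j\operatorname{Re}z_i^2$. The others have total norm at most $(4h_j^2-2h_j)|z_i|^2$. Factoring the scalar part out of $e^{\mathcal A}$ proves the bound. ∎

The next lemma is the source of the leading constant.

**Lemma A.2.** *Let $F$ be a random entire function with $\mathbb E|F(x)|\le e^{t|x|}$ for all $x\in\mathbb C$, and let $m>2t$ be an integer. There is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\le1$ such that, for $0<\delta\le1/2$,*
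$$|F(0)|\le e^{-I_t(m)}\,\Xi+(3/\delta)^m\max_{|x-1|\le\delta}|F(x)|.$$

*Proof.* Choose $r\in(0,1)$ with $c:=r+1/r=m/t$. Then $r^me^{t(1/r-r)}=e^{-I_t(m)}$. Define
$$H(\zeta)=F(1-c\zeta+\zeta^2)\,e^{t(2\zeta-c)}=\sum_kH_k\zeta^k.$$
On the unit circle, $|1-c\zeta+\zeta^2|=c-2\operatorname{Re}\zeta$, so $\mathbb E|H(\zeta)|\le1$. Let $\Xi$ be the average of $|H|$ against the Poisson kernel $\sum_{k\in\mathbb Z}r^{|k|}\zeta^k$. Averaging $r^m\zeta^{-m}H$ against this kernel gives
$$\Big|\sum_{k\ge m}H_kr^k+\sum_{k<m}H_kr^{2m-k}\Big|\le r^m\,\Xi.$$
Consequently,
$$|H(r)|\le r^m\,\Xi+\sum_{k<m}|H_k|r^k.\tag{6}$$

Write $F(1-v)=\sum_kF_kv^k$ and $v(\zeta)=(1+r^2)\zeta-r^2\zeta^2$. Then
$$e^{t(1/r-r)}H(r\zeta)=F(1-v(\zeta))\,e^{2tr(\zeta-1)},$$
which equals $F(0)$ at $\zeta=1$. The absolute values of the Taylor coefficients of the last exponential sum to one. Those of $v$ sum to at most three, and $v(0)=0$. Multiplying (6) by $e^{t(1/r-r)}$ therefore gives
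$$|F(0)|\le e^{-I_t(m)}\,\Xi+\sum_{k<m}3^k|F_k|.$$
Cauchy's estimate and $\sum_{k<m}\delta^{-k}\le\delta^{-m}$ complete the proof. ∎

**Lemma A.3 (Remez-type bound).** *Let $P$ be a complex polynomial of degree at most $d$, and let $\zeta$ be uniform on $[0,1]$ or on the unit circle. With probability at least $1-\epsilon$, we have $|P(\zeta)|\ge C^{-d}\max_{|z|\le1}|P(z)|$.*

*Proof.* If $P\ne0$ has roots $c_i$, then
$$\log\frac{\max_{|z|\le1}|P(z)|}{|P(\zeta)|}\le\sum_i\log\frac{1+|c_i|}{|\zeta-c_i|}.$$
Each summand is nonnegative and has mean bounded uniformly in $c_i$. Apply Markov's inequality. ∎

**Lemma A.4.** *Suppose $q(0)\ne0$, and let $r=1/(1+\epsilon)$. For complex $z$ with $|z-1|\le1$,*
$$\mathbb E\log_+\frac{|q(z\eta)|}{|q(\eta)|}\le C(M+t)|z-1|^r.$$

*Proof.* Multiply the coordinates of $\eta$ by $z$ one at a time. All intermediate values of $q$ are almost surely nonzero, since they are analytic in $\eta$ and nonzero at the origin.

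At step $j$, condition on the other coordinates. Put $x=\eta_j/a_j$, with standard deviation $\sigma_j=\gamma_j/|a_j|$. As a function of $x$, the value of $q$ is
$$p(x)=e^{-2ih_jx}P(e^{2ix}),\qquad\deg P\le2h_j.$$
If $\zeta_i$ is a root of $P$ with argument $2c_i$, then
$$|e^{2ix}-\zeta_i|\ge|\sin(x-c_i)|\qquad(x\in\mathbb R).\tag{7}$$
Write $\delta=|z-1|$. Since $|e^{2izx}-e^{2ix}|\le2\delta|x|e^{2\delta|x|}$, factoring $P$ gives
$$\log_+\frac{|p(zx)|}{|p(x)|}\le6h_j\delta|x|+\sum_i\log\Big(1+\frac{2\delta|x|}{|\sin(x-c_i)|}\Big).$$

The integral of $|\sin(x-c)|^{-r}$ over an interval of length $\sigma_j$ is at most $C(\sigma_j^{1-r}+\sigma_j)$. Summing over consecutive intervals against the Gaussian density yields $\mathbb E|x/\sin(x-c)|^r\le C(1+\sigma_j)$, uniformly in $c$. Since $\log(1+y)\le y^r/r$, step $j$ contributes at most $Ch_j(1+\sigma_j)\delta^r$. Finally, $\sum_jh_j(1+\sigma_j)\le2M+t$. ∎

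The last lemma turns a constant success probability into a high one.

**Lemma A.5.** *There is $C_1=C_1(\epsilon)>1$ such that the following holds. Suppose $\Pr[|q(\eta)|\ge B]\ge1/10$, and let $d\ge2t$ be an integer with $(C_1t/d)^d\le B$. Then $\Pr[|q(\eta)|\ge C_1^{-d}B]\ge1-\epsilon$.*

*Proof.* Put $k(\varphi)=q(\eta\cos\varphi+\eta'\sin\varphi)$. For real $\varphi$ and $b\ge0$, Lemma A.1 gives $\mathbb E|k(\varphi\pm ib)|\le\exp(te^{2b})$. Shifting the contour shows that the Fourier coefficients satisfy $\mathbb E|\hat k(n)|\le\exp(te^{2b}-|n|b)$. Taking $e^{2b}=d/t$, we obtain
$$\mathbb E\,E\le5(et/d)^d,\qquad\text{where } E=\sum_{|n|>2d}|\hat k(n)|.$$

Let $T$ be the Fourier truncation of $k$ to $|n|\le2d$. By Lemma A.3, there is $C_2=C_2(\epsilon)\ge1$ such that $|T|\ge C_2^{-d}\max|T|$ outside a set of angles of length $10^{-3}\epsilon^2$. Choose $C_1\ge4C_2$ so large that Markov's inequality gives $E\le C_2^{-d}B/4$, except with probability $10^{-4}\epsilon^2$.

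If this bound on $E$ holds and $|k(\pi/2)|\ge B$, then $\max|T|\ge B/2$. Hence $|k|\ge C_1^{-d}B$ outside the exceptional angles. It follows that
$$J(\varphi)=\Pr\big[\,|k(\varphi)|<C_1^{-d}B,\ |k(\pi/2)|\ge B\,\big]$$
satisfies $\int_{-\pi}^{\pi}J\le\epsilon^2/500$.

Gebelein's inequality [15] implies that indicator functions of two Gaussian vectors with coordinatewise correlation $\varrho$ have covariance at most $|\varrho|$ in modulus. If the conclusion failed, it would give $J(\varphi)\ge\epsilon/10-|\sin\varphi|$. Integrating over $|\varphi|\le\epsilon/20$ would give $\int J\ge\epsilon^2/200$, a contradiction. ∎

## Appendix B. Proof of Theorem 4.1

Let
$$m=\Big\lceil(1+\epsilon)\mu+\frac3{\operatorname{arccosh}(1+\epsilon)}\Big\rceil.$$
Since $I_t'\ge\operatorname{arccosh}(1+\epsilon)$ beyond $(1+\epsilon)\mu$, Eqs. (1) and (2) give
$$(2t/m)^m\le e^{-I_t(m)}\le g/20.\tag{8}$$
For $s_0\in[1/2,1]$, Lemma A.1 holds for $s_0\eta$ with the same $t$ and with $t_0$ replaced by $s_0^2t_0$. All estimates below therefore apply to $s_0\eta$ with the same $m$.

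**Step 1: a large value near the sample.** Fix $0<\delta\le1/2$. Define
$$\psi(z)=q(z\eta),\qquad \mathcal M(\eta)=\max_{|z-1|\le\delta}|\psi(z)|,\qquad F(z^2)=e^{t_0z^2}\,\frac{\psi(z)+\psi(-z)}2.$$
The function $F$ is entire, $|F(0)|=g$, and $\mathbb E|F(x)|\le e^{t|x|}$ by Lemma A.1. Moreover,
$$\max_{|x-1|\le\delta}|F(x)|\le e^m\max\{\mathcal M(\eta),\mathcal M(-\eta)\}.$$
In Lemma A.2 we have $\Xi\le10$ with probability at least $0.9$. On this event, (8) gives $\max\{\mathcal M(\eta),\mathcal M(-\eta)\}\ge g(\delta/17)^m$. By symmetry,
$$\Pr\big[\mathcal M(\eta)\ge g(\delta/17)^m\big]\ge0.45.\tag{9}$$

**Step 2: a large value at most nearby real scales.** Put $R=\sqrt{m/2t}\ge1$. Cauchy's formula on $|z|=4R$ and Lemma A.1 give $\mathbb E\max_{|z|\le2R}|\psi|\le2e^{16m}$. Let $\mathcal G$ be the event that this maximum is at most $20e^{16m}$ and that the event in (9) occurs. Then $\Pr[\mathcal G]\ge1/3$.

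On $\mathcal G$, the Taylor polynomial of $\psi$ at $1$ of degree $2m-1$ approximates $\psi$ on $|z-1|\le\delta$ with error at most
$$40e^{16m}(\delta/R)^{2m}\le g\,(C\delta^2)^m,$$
where we used (8). Apply Lemma A.3 to this polynomial, rescaled to the unit disc. If $\delta\le\delta_0(\epsilon)$ is small enough, the error is less than half the resulting lower bound. Thus, on $\mathcal G$, we have $|\psi(s)|\ge g(\delta/C)^m$ for all but an $\epsilon$ fraction of $s\in[1,1+\delta]$. By Fubini's theorem and Markov's inequality,
$$\Pr_\eta\big[|q(s\eta)|\ge g(\delta/C)^m\big]\ge1/6\tag{10}$$
for all but a $2\epsilon$ fraction of $s\in[1,1+\delta]$.

**Step 3: the three terms of $w$.** We claim that for some $\delta\in[w^{1+\epsilon}/C,\,1/2]$ and some $C_3=C_3(\epsilon)$, the scale $s$ in (4) satisfies
$$\Pr_\eta\big[|q(s\eta)|\ge g(\delta/C_3)^m\big]\ge1/10\tag{11}$$
with probability at least $1-2\epsilon$.

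*Case $w=\Delta$.* Put $n_0=\lceil1/\delta_0\rceil$ and define $\delta$ by $(1+\delta)^{n_0}=1/(1-\Delta)$. Then $\Delta/n_0\le\delta\le\delta_0$. Split $[1-\Delta,1]$ into $n_0$ intervals $[s_0,s_0(1+\delta)]$ and apply (10) to each $s_0\eta$.

*Case $w=L^{-1/2}$.* Take $\delta=\min\{\delta_0,1/15\}L^{-1/2}$. For $s\in[1,1+\delta]$, the relative entropy of $s\eta$ with respect to $\eta$ is
$$L\big[(s^2-1)/2-\log s\big]\le L\delta^2.$$
By Pinsker's inequality, their total variation distance is at most $1/15$. Choosing any $s$ that satisfies (10) gives (11) at scale one. Applied to $s_0\eta$, the same argument gives (11) at every scale $s_0\in[1/2,1]$.

*Case $w=\min(1,\mu/M)$.* Take $\delta=w^{1+\epsilon}/2$. By subharmonicity, $\log(\mathcal M(\eta)/|q(\eta)|)$ is at most three times the average of $\log_+|\psi(z)/\psi(1)|$ over $|z-1|=2\delta$. Lemma A.4 bounds its expectation by $C(M+t)w\le Cm$. Hence $|q(\eta)|\ge C^{-m}\mathcal M(\eta)$ with probability at least $0.9$. Together with (9), this gives (11), again at every scale.

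**Step 4: high probability.** Fix a scale that satisfies (11), and put $B=g(\delta/C_3)^m$. Let $d=Jm$, where
$$J=\Big\lceil J_0+\frac{\epsilon\log(1/\delta)}{\log C_1}\Big\rceil.$$
For a sufficiently large $J_0=J_0(\epsilon)$, we have $(C_1/J)^J\le\delta/C_3$. Since $t\le m$, Eq. (8) gives
$$(C_1t/d)^d\le(t/m)^m(C_1/J)^{Jm}\le B.$$
By Lemma A.5, with probability at least $1-\epsilon$ over $\eta$,
$$|q(s\eta)|\ge C_1^{-Jm}B\ge g(\delta/C)^{(1+\epsilon)m}\ge g(w/C)^{(1+\epsilon)^2m}.$$
The total failure probability is at most $3\epsilon$, and the exponent is at most $(1+\epsilon)^3\mu+C$. Replacing $\epsilon$ by $\epsilon/7$ proves the theorem. ∎

## Appendix C. Proof of Theorem 4.2

Fix $\epsilon\in(0,1)$. Put $n=L-1$ and $K=2\log(1/w)$, so that $K\to\infty$ and $Kw\to0$. Write $\theta_j=s\gamma\xi_j$ with standard Gaussians $\xi_j$, and let $u_j=\sin^2\theta_j$.

**Step 1: the typical profile.** Let $\xi'$ be an independent copy of $\xi$. Let $N(x)$ and $N'(x)$ count the indices $j\le n$ with $\xi_j^2>x$ and $\xi_j'^2>x$, respectively. Matching in sorted order gives
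$$\mathbb E\min_{\pi}\sum_{j\le n}|\xi_j^2-\xi'^2_{\pi(j)}|=\int_0^\infty\mathbb E|N(x)-N'(x)|\,dx\le\int_0^\infty\sqrt{2ne^{-x/2}}\,dx\le C\sqrt L,$$
where $\pi$ ranges over permutations. Truncating each $\xi_j'^2$ at $K$ adds at most $2ne^{-K/2}\le2wL$. We can therefore fix numbers $\chi_j\in[0,K]$ such that
$$\mathbb E\min_\pi\sum_j|\xi_j^2-\chi_{\pi(j)}|\le CwL.$$
In particular, $\sum_j\chi_j=(1+o(1))L$.

Since $|u_j-\gamma^2\xi_j^2|\le2\Delta\gamma^2\xi_j^2+\gamma^4\xi_j^4/3$ and $\gamma^2\le\mu/L\le w$, we obtain
$$\mathbb E\,D(\theta)\le Cwt,\qquad\text{where } D(\theta)=\min_\pi\sum_{j\le n}|u_j-\gamma^2\chi_{\pi(j)}|.\tag{12}$$

**Step 2: a large Laurent coefficient.** Set $y_j=e^{-\epsilon}\gamma^2\chi_j$ and
$$\Phi(z)=\prod_{j\le n}\frac{1-y_j/z}{1-y_jz}=\sum_{k\in\mathbb Z}\beta_kz^k\qquad\big(0<|z|<1/\max_jy_j\big).$$
Since $|\Phi|=1$ on the unit circle, $|\beta_k|\le1$. Define
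$$b=\max\Big\{\epsilon,\operatorname{arccosh}\frac\mu{2t}\Big\},\qquad\Lambda(a)=2e^{-\epsilon}t\sinh a,\qquad T(a)=\max_k|\beta_k|e^{ak}.$$
We have $te^b\le2\mu$, so $e^{b+1}\max_jy_j\le CKw\to0$. Expanding the logarithms gives, uniformly for $1\le|z|\le e^{b+1}$,
$$\log|\Phi(z)|=e^{-\epsilon}t\operatorname{Re}(z-1/z)+o(\mu).$$
Cauchy's estimate then yields
$$\log T(a)\le\Lambda(a)+o(\mu)\qquad(0\le a\le b+1).\tag{13}$$

For the reverse inequality at $b$, take $a=b-\mu^{-1/2}$ and split the series at $k=0$:
$$e^{\Lambda(b)-o(\mu)}\le|\Phi(e^a)|\le C+\sqrt\mu\,T(b).$$
Since $\Lambda(b)\ge e^{-\epsilon}\mu\tanh\epsilon$, it follows that $\log T(b)=\Lambda(b)+o(\mu)$.

Let $m$ attain the maximum in $T(b)$. For each fixed $a\in(0,\epsilon)$, we have $T(b)e^{\pm am}\le T(b\pm a)$. Using (13) and $\Lambda''=O(\mu)$, and then letting $a\to0$, we get
$$m=\Lambda'(b)+o(\mu),\qquad e^{-\epsilon}\mu\le\Lambda'(b)\le\mu.\tag{14}$$
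Also $T(b)\ge1$ for large $L$, so
$$|\beta_m|\ge e^{-bm}\ge(t/2\mu)^m.\tag{15}$$

**Step 3: the observable.** With $|x|$ denoting Hamming weight, define
$$c_k=(-e^{-\epsilon})^k\,\frac{\beta_{m-k}}{\beta_m},\qquad O=g\sum_{x\in\{0,1\}^n}c_{|x|}\,|x\rangle\langle x|\otimes X.$$
The $c_k$ are real and satisfy $|c_k|\le e^{(b-\epsilon)m}T(\epsilon)/T(b)$. If $b=\epsilon$, this bound equals one.

Otherwise $\mu=2t\cosh b$, and $\log(1/g)=\mu(b-\tanh b)\ge\mu b/C$. By (13), (14) and $2t\sinh\epsilon\le\epsilon\mu$,
$$\log|c_k|\le e^{-\epsilon}\big[(b-\epsilon)\mu-2t\sinh b+2t\sinh\epsilon\big]+o(\mu b)\le(e^{-\epsilon}+o(1))\log(1/g).$$
In both cases, $\|O\|\le1$ for large $L$.

Measuring the first $n$ qubits gives independent bits with means $u_j$. Hence
$$f(\theta)=g\sin(2\theta_L)\,Q(u),\qquad Q(u)=\frac1{\beta_m}[z^m]\ \Phi(z)\prod_{j\le n}\big(1-u_j-e^{-\epsilon}u_jz\big).$$
Since $Q(0)=1$, we have $\partial_Lf(0)=2g$.

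**Step 4: flatness.** We claim that for every $v\in[Kw,1]$,
$$D(\theta)\le vt\ \text{ and }\ |\theta_L|\le v\sqrt t\quad\Longrightarrow\quad\|\nabla f(\theta)\|\le g\,(Cv)^m.\tag{16}$$
Relabel the $\chi_j$ so that the identity permutation attains $D(\theta)$. Note that $\sum_ju_j\le3t$.

Put $r=\mu/(2tv)\ge1$. Then $ry_j\le\mu K/(2Lv)\le1/2$. On $|z|=r$,
$$\left|\frac{1-u_j-e^{-\epsilon}u_jz}{1-y_jz}\right|\le1+2u_j+2r\,|u_j-\gamma^2\chi_j|.$$
The product of the right sides is at most $e^{6t+2rD}\le e^{4\mu}$, and $\prod_j|1-y_j/z|\le e^\mu$. Cauchy's estimate, (14) and (15) give
$$|Q|\le e^{5\mu}r^{-m}/|\beta_m|\le(Cv)^m.$$

Differentiating in $u_j$ replaces one ratio by a factor of modulus at most $4r$. Thus $|\partial Q/\partial u_j|\le4r(Cv)^m$. Since $\sum_{j\le n}\sin^22\theta_j\le12t$,
$$\|\nabla f\|\le g\big(2+8r|\theta_L|\sqrt{12t}\big)(Cv)^m\le g\,(2+14\mu)(Cv)^m.$$
Enlarging $C$ proves (16).

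**Step 5: probabilities.** By (12), Markov's inequality and $\gamma\le w\sqrt t$, with probability $1-o(1)$,
$$D(\theta)\le Kwt/2,\qquad|\theta_L|\le Kw\sqrt t/2.$$
A displacement $e$ changes $u_j$ by at most $|e_j|(2\sqrt{u_j}+|e_j|)$. If $\|e\|\le w\sqrt t$, it therefore changes $D$ by at most $5wt$. So (16) applies on the whole ball with $v=Kw$, and (14) gives
$$\|\nabla f\|\le g\,w^{(e^{-\epsilon}-o(1))\mu}.$$

For the mean square, let $\Delta=0$ and $\mu\le\sqrt L$. Then $w=L^{-1/2}$, and we take $v=L^{-1/4}$. All $\xi_j^2$ are at most $L^{1/8}$, except with probability $Le^{-L^{1/8}/2}$. On this event $|\theta_L|\le v\sqrt t$, and truncating the $u_j$ at $\gamma^2L^{1/8}$ has no effect.

Truncation never increases $D$, and the truncated $D$ has bounded differences $\gamma^2L^{1/8}$. By (12) and McDiarmid's inequality, it exceeds $vt$ with probability at most $e^{-L^{1/4}/2}$. Since $\|\nabla f\|^2\le4L$ everywhere, (16) yields
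$$\mathbb E\|\nabla f\|^2\le(CL^{-1/4})^{2m}+e^{-L^{\Omega(1)}}=L^{-\omega(1)}.$$
Letting $\epsilon\to0$ sufficiently slowly with $L$ completes the proof. ∎

## Appendix D. Proofs of the corollaries

For large variances we use the circuit of Theorem 4.2 with $O=Z^{\otimes(L-1)}\otimes X$. Its loss is $\sin2\theta_L\prod_{j<L}\cos2\theta_j$, so $\partial_Lf(0)=2$. Since $s\ge1/2$,
$$\mathbb E\|\nabla f\|^2\le4L\Big(\frac{1+e^{-2\gamma^2}}2\Big)^{L-2}.\tag{17}$$
This is $L^{-\omega(1)}$ whenever $\gamma^2=\omega(\log L/L)$.

**Proof of Corollary 5.1.** If $t\le L^{-\kappa}$ and $g\ge L^{-A}$, then $\mu=O(1)$ by (1). Theorem 4.1 gives part 1.

If $L^{-o(1)}\le t\le L^{1/3}$ and $g=L^{-A}$, then (1) gives $\mu\to\infty$ and $\mu\le\sqrt L$, so Theorem 4.2 applies. For larger $t$, use (17). This proves part 2.

For part 3, combine Theorems 4.1 and 4.2. In the first regime, $\mu\sim A\log L/\log\log L$ and $w=L^{-1/2}$. In the second, $\mu\sim2L^{1-\kappa}$ and $w=\Theta(L^{-\min\{\kappa,1/2\}})$. ∎

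**Proof of Corollary 5.2.** By (1), $\mu\le\max\{e^2t,\log(1/g)\}$. If $t=O(\log L)$, $g\ge L^{-O(1)}$ and $w\ge1/2$, Theorem 4.1 therefore loses only a polynomial factor. Eq. (17), applied along a subsequence if necessary, gives the converse in part 1.

For part 2, take $g=L^{-A}$, so that $\mu=\Theta(\log L/\log\log L)$. Larger $g$ only decreases $\mu$. By the two theorems, the guarantee holds exactly when $\log(1/w)=O(\log\log L)$. This is the stated condition on $\Delta$.

For part 3, Theorem 4.1 first gives $|\partial^\alpha f(\theta)|\ge L^{-O(1)}$ with probability $1-\epsilon$. We then remove the derivatives one at a time. Let $p$ be any derivative of $f$, viewed as a function of $\theta_j$ with $s$ and the other coordinates fixed. By (7),
$$|p'(\theta_j)|\le\Big(2+\sum_{i\le2}\frac2{|\sin(\theta_j-c_i)|}\Big)|p(\theta_j)|.$$
The bracket is at most $C/\gamma$, except with probability $\epsilon$. After $|\alpha|-1$ such steps, a first derivative is at least $L^{-O(1)}$. Taking $\epsilon=0.01/|\alpha|$ completes the proof. ∎
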